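# Approximate Solomonoff Induction at Zero Prior Weight: The Critical Dimension Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Teng showed that a predictor within KL divergence $\eta$ of a Bayesian mixture $\xi$ pays a penalty of order $\eta/w_\mu$ in an environment of prior weight $w_\mu$. Exact mixtures also learn many environments of weight zero, such as a die with arbitrary real probabilities. Which of these are still learned after approximation?

We give an exact answer for every environment $\mu$. All approximations of $\xi$ learn $\mu$ if and only if the redundancy of $\xi$ on $n$ symbols is at most $\log n+O(1)$ in probability. We also characterize when some approximation is wrong at all but finitely many steps.

For $d$-parameter Markov sources with a smooth prior, the worst-case penalty has order $\min\{n,\eta n^{d/2}\}$, and dimension two is critical. In particular, every approximate Solomonoff predictor learns every three-sided die, whereas for almost every four-sided die some approximate Solomonoff predictor is eventually always wrong. A single approximation fails on a set of Hausdorff dimension at most $d-2$, and a single training distribution protects a set of dimension at most $2$. Both bounds are attained. Finally, for the universal mixture, the worst-case error exponent at a parameter is half its effective strong dimension, capped at one.

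## 1 Introduction

A sequence model trained by log loss on randomly drawn tasks has the Bayesian mixture of those tasks as its target [O+19]. When the tasks are random programs, the target is Solomonoff's universal predictor [Sol78, GM+24]. Training only approximates this target, so we would like to know which of its guarantees a small excess loss certifies.

Many of these guarantees concern environments to which the prior gives no weight. Under a Dirichlet prior, every individual die has weight zero. Under the universal prior, so does every noncomputable die. Both mixtures nevertheless learn every die with cumulative error $O(\log n)$.

**Motivating Prior Work.** Li and Teng [LT26] proved that $D_{\rm KL}(\xi\|\rho)\le\eta$ implies cumulative squared error $O(\log(1/w_\mu)+\eta/w_\mu)$, and that the second term is tight. Suwandi [Suw26] extended this analysis to finite-horizon interaction, using likelihood ratios of histories. Both works treat components of a countable mixture.

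For continuous priors, Ma, Wang and Samworth [MWS25] transfer average accuracy to test priors at finite $\chi^2$ divergence, which excludes a single parameter. Luo [Luo26] observes, in a regression model, that average training accuracy need not transfer to a fixed truth. For the *exact* predictor, Ryabko and Hutter [RH06] show that $\mu$ is learned whenever $\xi(x_{1:n})\ge2^{-o(n)}\mu(x_{1:n})$.

**Our Main Contributions.** We ask:

> *Which environments of prior weight zero are learned by every approximation of the mixture?*

A small example shows what can go wrong. Take Laplace's rule for a four-sided die, and make it predict badly at time $t\ge N$ whenever all four empirical frequencies are within $t^{-0.4}$ of $1/4$. Under the mixture, this event has probability $O(t^{-1.2})$. The excess loss, summed over all time, therefore tends to zero as $N\to\infty$. Yet on the fair die, the modified rule is almost surely wrong at all but finitely many steps. We show that nothing of this kind is possible with three sides.

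*Exact Criteria.* Theorem 1 shows that approximation replaces the sufficient condition $2^{-o(n)}$ by a necessary and sufficient threshold of order $1/n$. Theorem 2 characterizes permanent failure. Neither theorem makes any assumption on the environment.

*The Critical Dimension.* Theorem 3 determines the worst-case penalty for smooth priors on Markov sources. Theorem 4 gives exact geometric criteria for arbitrary priors.

*Exceptional Sets.* Theorem 5 characterizes, by Hausdorff measure, the sets on which one approximation can fail. Theorem 6 shows that no choice of training distribution raises the critical dimension.

*Universal Prediction.* Theorem 7 extends the penalty $\eta2^{K(\mu)}$ of [LT26] to noncomputable parameters, with upper and lower bounds that match up to $n^{o(1)}$ at every parameter.

Several ingredients are classical. These are the redundancy $\frac d2\log n$ and the counting argument for its optimality [Ris84, CB90], Hellinger telescoping [HM07], and the description of a parameter at precision $n^{-1/2}$ [Vov97]. Lemma 2 generalizes the rare-prefix construction of [LT26]. The necessity proof in Theorem 4(b) adapts the sequential-testing lower bounds of Farrell [Far64] and of Chen, Li and Qiao [CLQ17].

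## 2 Notations and Preliminaries

We write $\log$ for $\log_2$. The alphabet $\mathcal X$ is finite, with at least two symbols. Environments and predictors are probability measures on $\mathcal X^\infty$, and $\mu(h)$ is the probability of the prefix $h$. The training distribution $\xi$ is always assumed positive on every finite string.

**Prediction error.** Put
$$e_{\mu,\rho}(h)=\sum_{a\in\mathcal X}\big(\mu(a|h)-\rho(a|h)\big)^2\le2,\qquad S_n(\mu,\rho)=\sum_{|h|<n}\mu(h)\,e_{\mu,\rho}(h).$$
Let $D^n_{\rm KL}$ be the divergence between the laws of the first $n$ symbols, and let $D_{\rm KL}$ be its limit. The chain rule and Pinsker's inequality give
$$S_n(\mu,\rho)\le D^n_{\rm KL}(\mu\|\rho)=\sum_{|h|<n}\mu(h)\,D_{\rm KL}\big(\mu(\cdot|h)\,\|\,\rho(\cdot|h)\big).\tag{1}$$

**Robust and erasable environments.** Fix $\eta>0$ and let $\mathcal A_\eta(\xi)=\{\rho:D_{\rm KL}(\xi\|\rho)\le\eta\}$. A predictor $\rho$ *learns* $\mu$ if $S_n(\mu,\rho)=o(n)$. We call $\mu$

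- *robust* if every $\rho\in\mathcal A_\eta(\xi)$ learns it;
- *erasable* if some $\rho\in\mathcal A_\eta(\xi)$ has $\liminf_t e_{\mu,\rho}(x_{1:t})>0$ almost surely under $\mu$.

By Fatou's lemma, an erasing predictor has $\liminf_nS_n/n>0$.

**Markov sources.** Fix $k\ge0$ and a surjection from $\mathcal X^k$ onto a set of $m$ contexts. The context of a history is the image of its last $k$ symbols, where short histories are padded with a fixed symbol. A *table* $\theta=(\theta_{s,a})$ assigns a distribution on $\mathcal X$ to each context $s$, and so defines a source $\mu_\theta$. The set $\bar\Theta$ of tables has dimension
$$d=m(|\mathcal X|-1).$$
Dice are the case $m=1$. Binary Markov chains of order $k$ have $d=2^k$.

Let $\Theta_b$ be the set of tables with all entries at least $b$, and let $\Theta=\bigcup_{b>0}\Theta_b$. True parameters always lie in $\Theta$. Distances use the maximum norm, $d\theta$ is $d$-dimensional Lebesgue measure, and $\mathcal H^\beta$ is Hausdorff measure.

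**Mixtures.** A prior $w$ on $\bar\Theta$ gives the mixture $\xi_w=\int\mu_\theta\,w(d\theta)$. We call $\xi_w$ *smooth* if $w$ has a positive continuous density on $\Theta$, as Dirichlet priors do. A measure $\xi$ *covers* the family if, for every $b>0$, it dominates a positive multiple of $\int_{\Theta_b}\mu_\theta\,d\theta$. Smooth mixtures cover the family.

**The universal mixture.** As in [LT26], $\xi_U$ is the normalized sum $\sum_\nu2^{-K(\nu)}\nu$ over the measures that a program can sample, where $K$ is prefix complexity. It dominates every computable measure up to a constant. In particular it covers each family above, because the mixture with uniform prior is computable.

We use two standard facts [LV08]. First, $\xi_U=O(M)$, where Solomonoff's semimeasure $M$ is lower semicomputable and satisfies $\sum_{|x|=n}M(x)\le1$. Second, by the coding theorem, every nonnegative, summable, lower semicomputable function $P$ on finite objects satisfies $P(q)=O(2^{-K(q)})$.

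## 3 Robustness at Zero Weight: Exact Criteria

In this section $\xi$ and $\mu$ are arbitrary. For $x\sim\mu$, define the *effective weight*
$$W_t=\frac{\xi(x_{1:t})}{\mu(x_{1:t})}.$$
If $\mu$ is a component of $\xi$, then $W_t\ge w_\mu$. In general $W_t$ may tend to zero, and $\log(1/W_t)$ is the redundancy of $\xi$. The proofs for this section are in Appendix A.

### 3.1 A Weighted Error Bound and Its Converse

Once errors are discounted by the effective weight, their total is bounded in every environment.

**Lemma 1 (Weighted error bound).** *For every $\mu$ and every $\rho\in\mathcal A_\eta(\xi)$,*
$$\sum_{t\ge0}\mathbb E_\mu\big[\min\{1,W_t\}\,e_{\mu,\rho}(x_{1:t})\big]\le16+2\eta.$$

Conversely, errors can be placed on any set $H$ of histories for which $\xi[H]:=\sum_{h\in H}\xi(h)$ is small. Choose a symbol $a_h$ for each $h\in H$. To *corrupt* $H$ is to predict $a_h$ with probability $7/8$ at each $h\in H$, spread the remaining probability evenly, and follow $\xi$ elsewhere. Unless we say otherwise, $a_h$ minimizes $\mu(\cdot|h)$.

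**Lemma 2 (Cost of corruption).** *Let $\kappa=\log(8|\mathcal X|)$. The corrupted predictor satisfies $D_{\rm KL}(\xi\|\rho)\le\kappa\,\xi[H]$. If $h\in H$ and $\mu(a_h|h)\le5/8$, then $e_{\mu,\rho}(h)\ge1/16$.*

Whenever $\xi[H]<\infty$, discarding finitely many histories brings the cost below $\eta$.

### 3.2 Robust and Erasable Environments

**Theorem 1 (Robustness criterion).** *The environment $\mu$ is robust if and only if*
$$\lim_{\varepsilon\to0}\ \sup_{n\ge1}\ \mu\big(nW_n<\varepsilon\big)=0.\tag{2}$$

The threshold has a simple explanation. To fail on a constant fraction of the steps between $n$ and $2n$, a predictor must pay about $nW_n$. It can afford to do so infinitely often exactly when this price is not bounded away from zero.

**Theorem 2 (Erasability criterion).** *The following are equivalent.*

1. *$\mu$ is erasable.*
2. *$\sum_tW_t<\infty$ almost surely under $\mu$.*
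3. *For every $\delta>0$, some stopping time $\tau$ has $\mu(\tau<\infty)\le\delta$ and $\mathbb E_\xi\tau<\infty$.*

Condition 3 asks for a sequential test of power one [Rob70] whose expected duration under $\xi$ is finite. Neither criterion involves $\eta$, so a smaller positive excess loss does not change the classification. For $\xi_U$, neither depends on the reference machine.

## 4 Robustness at Zero Weight: Parametric Analysis

### 4.1 Smooth Priors: The Critical Dimension

After $n$ observations, parameters within $n^{-1/2}$ of $\theta$ remain plausible. Their prior mass, of order $n^{-d/2}$, takes the place of $w_\mu$.

**Theorem 3 (Critical dimension).** *Let $\xi$ be a smooth mixture and let $\theta\in\Theta$. There are $c,C>0$ such that, for all $\eta>0$ and $n\ge2$,*
$$c\min\{n,\eta n^{d/2}\}-C\ \le\ \sup_{\rho\in\mathcal A_\eta(\xi)}S_n(\mu_\theta,\rho)\ \le\ C\big(\log n+\min\{n,\eta n^{d/2}\}\big).$$
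*The source $\mu_\theta$ is robust if $d\le2$ and erasable if $d\ge3$. The upper bound, and robustness for $d\le2$, hold for every covering $\xi$, including $\xi_U$.*

Thus coins, three-sided dice and binary chains of order one are robust. Under smooth priors, four-sided dice and binary chains of order two are erasable. The proof is in Appendix C.

### 4.2 Arbitrary Priors: Geometric Criteria

For a general prior, both properties can be read from the mass near $\theta$. For $u>0$ and integers $i\ge0$, define
$$\varphi(u)=\int e^{-u|\theta'-\theta|^2}\,w(d\theta'),\qquad v_i=4^i\,w\{\theta':2^{-i-1}<|\theta'-\theta|\le2^{-i}\}.$$

**Theorem 4 (Arbitrary priors).** *Let $w$ be any prior with $w(\Theta)>0$, let $\xi=\xi_w$, and let $\theta\in\Theta$.*

*(a) $\mu_\theta$ is robust if and only if $\liminf_{u\to\infty}u\,\varphi(u)>0$.*

*(b) $\mu_\theta$ is erasable if and only if $w(\{\theta\})=0$ and $\sum_{i:v_i>0}v_i\log(2+1/v_i)<\infty$.*

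The proof is in Appendix D. When there is no atom at $\theta$, the sum $\sum_iv_i$ is comparable to the potential $\int|\theta'-\theta|^{-2}w(d\theta')$. A finite potential is therefore necessary for erasure. It is not sufficient, as $v_i\asymp1/(i\log^2i)$ shows.

### 4.3 The Size of the Exceptional Sets

So far the bad predictor has depended on $\theta$. We now fix one predictor and ask where it fails. For $0<\alpha\le1$, let
$$F_\alpha(\rho)=\Big\{\theta\in\Theta:\limsup_n\,n^{-\alpha}S_n(\mu_\theta,\rho)>0\Big\}.$$
In particular, $F_1(\rho)$ is the set of parameters that $\rho$ does not learn.

**Theorem 5 (Where one approximation can fail).** *Let $\xi$ cover the family, and put $\beta=d-2\alpha$.*

*(a) For every $\rho\in\mathcal A_\eta(\xi)$, the set $F_\alpha(\rho)$ is empty if $\beta\le0$, and is $\mathcal H^\beta$-null if $\beta>0$.*

*(b) If $\beta>0$ and $\xi$ is smooth, then every $\mathcal H^\beta$-null set $E\subseteq\Theta$ is contained in $F_\alpha(\rho)$ for some $\rho\in\mathcal A_\eta(\xi)$.*

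*(c) If $\beta>0$, then $F_\alpha(\rho)$ has Hausdorff dimension exactly $\beta$ for some $\rho\in\mathcal A_\eta(\xi)$.*

For example, one approximation of Laplace's rule can fail on all four-sided dice in a set $E$ exactly when $E$ has zero length. An average-case bound shows only that $E$ has zero volume.

**Theorem 6 (What one training distribution can protect).** *For every $\xi$, the set of $\theta\in\Theta$ for which $\mu_\theta$ is not erasable has Hausdorff dimension at most $2$. For $\xi_U$ and $d\ge2$, the robust parameters have dimension exactly $2$.*

Both theorems are proved in Appendix E.

**Implication: Limits of targeted sampling.** Li and Teng propose protecting a task family by giving it more training mass. This controls the average error over the family. By Theorem 6, once $d\ge3$, almost every individual member remains erasable however the training data are chosen.

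## 5 Robustness of Universal Prediction at Noncomputable Parameters

The universal mixture favors parameters that have simple approximations. Let
$$K_j(\theta)=\min\{K(q):q\in\bar\Theta\text{ rational},\ |q-\theta|\le2^{-j}\}.$$
The *effective dimension* and *effective strong dimension* of $\theta$ [LM08] are
$$\dim\theta=\liminf_jK_j(\theta)/j,\qquad\operatorname{Dim}\theta=\limsup_jK_j(\theta)/j.$$

**Theorem 7 (Universal prediction).** *For each $\theta\in\Theta$ there are $c,C,j_0>0$ such that the following holds for all $\eta>0$. Every $\rho\in\mathcal A_\eta(\xi_U)$ satisfies*
$$S_{4^j}(\mu_\theta,\rho)\le Cj+\eta\,2^{K_j(\theta)+C\sqrt j}\qquad(j\ge j_0),\tag{3}$$
*and a single $\rho\in\mathcal A_\eta(\xi_U)$ satisfies*
$$S_{4^{j+1}}(\mu_\theta,\rho)\ge\frac1{32}\min\Big\{3\cdot4^j,\ \Big\lfloor\frac{c\,\eta\,2^{K_j(\theta)}}{j^{d+4}}\Big\rfloor\Big\}\qquad(j\ge j_0).\tag{4}$$
*Consequently,*
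$$\max_{\rho\in\mathcal A_\eta(\xi_U)}\ \limsup_n\frac{\log(1+S_n(\mu_\theta,\rho))}{\log n}=\min\Big\{1,\frac{\operatorname{Dim}\theta}2\Big\}.$$
*Moreover, $\mu_\theta$ is robust if $\operatorname{Dim}\theta<2$ and not robust if $\operatorname{Dim}\theta>2$. It is erasable if $\dim\theta>2$ and not erasable if $\dim\theta<2$.*

The proof is in Appendix F. For the universal mixture, the algorithmic dimension of the individual parameter thus replaces the dimension of the family.

## 6 Conclusion

Sublinear redundancy is enough for an exact mixture to learn an environment. For all its approximations to do so, the redundancy must be at most $\log n+O(1)$. Each real parameter costs $\frac12\log n$, which leaves room for two.

These results describe what a small log loss certifies. They do not assert that a particular training algorithm produces the bad predictors. A known family can also be protected after training, since mixing $\rho$ with a smooth mixture restores error $O(\log n)$ on that family.

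One boundary case remains. Theorems 1 and 2 apply to $\xi_U$ at effective dimension exactly two, but we do not have an equivalent condition there in terms of $K_j(\theta)$ alone.

## A Proofs for Section 3

**Proof of Lemma 1.** Let
$$Z_t=\sum_{|h|=t}\sqrt{\mu(h)\xi(h)},\qquad \mathrm{Hel}(h)=\sum_a\Big(\sqrt{\mu(a|h)}-\sqrt{\xi(a|h)}\Big)^2.$$
Then $Z_0=1$ and
$$Z_t-Z_{t+1}=\tfrac12\sum_{|h|=t}\sqrt{\mu(h)\xi(h)}\,\mathrm{Hel}(h).$$
Since $e_{\mu,\xi}\le4\,\mathrm{Hel}$, telescoping gives $\sum_h\min\{\mu(h),\xi(h)\}\,e_{\mu,\xi}(h)\le8$. By (1), $\sum_h\xi(h)e_{\xi,\rho}(h)\le\eta$. The lemma follows from $e_{\mu,\rho}\le2e_{\mu,\xi}+2e_{\xi,\rho}$. ∎

**Proof of Lemma 2.** Every corrupted probability is at least $1/(8|\mathcal X|)$, so each corrupted history has conditional divergence at most $\kappa$. Apply the chain rule. For the second claim, the symbol $a_h$ alone contributes at least $(7/8-5/8)^2$. ∎

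**Proof of Theorem 1.** Assume (2), and let $\rho\in\mathcal A_\eta(\xi)$. Write $u_t$ for the $t$-th term of the series in Lemma 1. For $0<\varepsilon<1$ and $t\ge1$,
$$\mathbb E_\mu\,e_{\mu,\rho}(x_{1:t})\le2\mu(tW_t<\varepsilon)+tu_t/\varepsilon.$$
Since $\sum u_t<\infty$, Kronecker's lemma gives $\sum_{t<n}tu_t=o(n)$. Hence $\limsup_nS_n/n\le2\sup_{t\ge1}\mu(tW_t<\varepsilon)$. Let $\varepsilon\to0$.

Now suppose (2) fails. There are $\delta>0$ and times $n_1,n_2,\dots$ such that each set
$$A_i=\{x\in\mathcal X^{n_i}:n_i\,\xi(x)<2^{-i}(\eta/\kappa)\,\mu(x)\}$$
has $\mu(A_i)>\delta$. Positivity of $\xi$ forces $n_i\to\infty$.

For every $i$, corrupt all histories with length in $[n_i,2n_i)$ that extend a string of $A_i$. The cost is at most $\kappa\sum_in_i\xi(A_i)\le\eta$, while $S_{2n_i}\ge\delta n_i/16$. So $\mu$ is not robust. ∎

**Proof of Theorem 2.** *1 ⇒ 2.* By Lemma 1, $\sum_t\min\{1,W_t\}e_{\mu,\rho}(x_{1:t})<\infty$ almost surely. For an erasing $\rho$, this forces $\sum_t\min\{1,W_t\}<\infty$, and hence $\sum_tW_t<\infty$.

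*2 ⇒ 3.* Choose $\Lambda$ with $\mu(\sum_tW_t>\Lambda)\le\delta$. Let $\tau$ be the first $t$ at which $\mu(x_{1:t})=0$ or $W_0+\dots+W_t>\Lambda$. Then $\mu(\tau<\infty)\le\delta$, and
$$\mathbb E_\xi\tau=\sum_{t\ge0}\xi(\tau>t)=\mathbb E_\mu\sum_{t<\tau}W_t\le\Lambda.$$

*3 ⇒ 1.* For $i\ge1$, take a stopping time $\tau_i$ for $\delta=2^{-i}$. Choose $N_i$ with $\sum_{t\ge N_i}\xi(\tau_i>t)\le2^{-i}\eta/\kappa$. Corrupt each history that, for some $i$, has length at least $N_i$ and has not triggered $\tau_i$. The cost is at most $\eta$. Under $\mu$, almost surely some $\tau_i$ is infinite, and then all sufficiently long prefixes are corrupted. ∎

## B Estimates for Markov Sources

Fix $0<b\le1/|\mathcal X|$. From now on, constants may depend on $b$, the family and $\xi$, but not on $\eta$, $\rho$ or the horizon. When a parameter $\theta$ is given, we choose $b$ so that $\theta\in\Theta_b$.

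For $x\in\mathcal X^n$, let $N_s$ count the symbols emitted in context $s$, and let $N_{s,a}$ count those equal to $a$. Put $\hat\theta_{s,a}(x)=N_{s,a}/N_s$, using the uniform distribution if $N_s=0$. With $\gamma=b^k/(2k+2)$, define
$$T_n(\theta,r)=\{x\in\mathcal X^n:\min_sN_s\ge\gamma n,\ |\hat\theta(x)-\theta|\le r\}.$$

**Lemma 3.** *Let $B=|\mathcal X|/b$. There are $c_0,C_0>0$ such that, for all $\theta\in\Theta_b$, $\theta'\in\bar\Theta$, $n\ge1$ and $0<r\le1$:*

*(i) $\mu_\theta(T_n(\theta,r))\ge1-C_0e^{-c_0nr^2}$.*

*(ii) $\mu_{\theta'}(T_n(\theta,r))\le C_0\exp\big(-c_0n(|\theta'-\theta|-r)_+^2\big)$.*

*(iii) $\mu_{\theta'}(A)^2\le\mu_\theta(A)\,e^{Bn|\theta'-\theta|^2}$ for every $A\subseteq\mathcal X^n$.*

*(iv) If $r\le b/2$ and $|h|r^2\le1$, then $\mu_\theta(h)\le C_0r^{-d}\int_{|y-\theta|\le r}\mu_y(h)\,dy$.*

*Proof.* Under $\mu_{\theta'}$, the process $N_{s,a}-\theta'_{s,a}N_s$ is a martingale with increments bounded by one. Azuma's inequality gives
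$$\mu_{\theta'}\big(\min_sN_s\ge\gamma n,\ |\hat\theta-\theta'|\ge u\big)\le2m|\mathcal X|\,e^{-\gamma^2nu^2/2}.$$
This proves (ii).

For (i), split $x$ into blocks of length $k+1$. Given the preceding blocks, the last symbol of a block has context $s$ with $\mu_\theta$-probability at least $b^k$. Thus $N_s$ stochastically dominates a binomial variable with parameters $\lfloor n/(k+1)\rfloor$ and $b^k$. By Hoeffding's inequality, $\mu_\theta(N_s<\gamma n)\le Ce^{-cn}$. Combine this with the display for $\theta'=\theta$.

For (iii), each context satisfies $\sum_a(\theta'_{s,a})^2/\theta_{s,a}\le1+B|\theta'-\theta|^2$. By induction on $n$,
$$\sum_{|x|=n}\mu_{\theta'}(x)^2/\mu_\theta(x)\le e^{Bn|\theta'-\theta|^2}.$$
Now apply Cauchy–Schwarz.

For (iv), any displacement $u$ between tables with $|u|\le r$ satisfies
$$\mu_{\theta+u}(h)\,\mu_{\theta-u}(h)\ge\mu_\theta(h)^2(1-r^2/b^2)^{|h|}\ge\mu_\theta(h)^2e^{-2/b^2}.$$
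The average of the two factors on the left is therefore at least $e^{-1/b^2}\mu_\theta(h)$. Integrate over $u$. ∎

We record four consequences. First, fix $R\ge1$ with $C_0e^{-c_0R^2}\le1/2$. By (i),
$$\mu_\theta(T_n(\theta,r))\ge\tfrac12\qquad\text{for }R/\sqrt n\le r\le1.\tag{5}$$

Second, if $\xi$ is smooth and $\theta\in\Theta_b$, then
$$\xi(T_n(\theta,r))\le Cr^d\qquad\text{for }n^{-1/2}\le r\le1.\tag{6}$$
This is trivial for $r>b/4$. Otherwise, integrate (ii) against the prior. The density is bounded on $\Theta_{b/2}$, so parameters within $b/2$ of $\theta$ contribute $O(r^d+n^{-d/2})$. The remaining parameters contribute $O(e^{-cn})$.

Third, suppose $\xi$ covers the family and $P\subseteq\Theta_b$ has pairwise distances greater than $2r$. The balls in (iv) are then disjoint subsets of $\Theta_{b/2}$, so
$$\sum_{\theta\in P}\mu_\theta(h)\le Cr^{-d}\xi(h)\qquad\text{if }r\le b/2\text{ and }|h|r^2\le1.\tag{7}$$

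Finally, apply (7) to one point with $r=b/(2\sqrt n)$. This gives $\mu_\theta(h)\le Cn^{d/2}\xi(h)$ for $|h|\le n$. By (1), $S_n(\mu_\theta,\xi)=O(\log n)$. Hence, for covering $\xi$ and $n\ge2$,
$$S_n(\mu_\theta,\rho)\le C\log n+2\sum_{|h|<n}\mu_\theta(h)\,e_{\xi,\rho}(h).\tag{8}$$

## C Proof of Theorem 3

For covering $\xi$, the sum in (8) is at most $Cn^{d/2}\eta$. Together with $S_n\le2n$, this gives the upper bound. We also have $W_n\ge cn^{-d/2}$, so Theorem 1 gives robustness for $d\le2$.

Now let $\xi$ be smooth and let $n$ be large. For each $t\in[n/2,n)$, the set $T_t(\theta,R/\sqrt t)$ has $\mu_\theta$-probability at least $1/2$ by (5). Its $\xi$-probability is at most $Cn^{-d/2}$ by (6). Corrupt
$$N=\min\big\{\lfloor n/2\rfloor,\ \lfloor\eta n^{d/2}/(\kappa C)\rfloor\big\}$$
of these sets. The cost is at most $\eta$, and $S_n\ge N/32$. The additive constant in the theorem absorbs the rounding and the small values of $n$.

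For $d\ge3$, let $H=\bigcup_tT_t(\theta,t^{-0.4})$. By (6), $\xi[H]\le C\sum_tt^{-1.2}<\infty$. By Lemma 3(i) and Borel–Cantelli, $H$ almost surely contains all sufficiently long prefixes under $\mu_\theta$. Lemma 2 now shows that $\mu_\theta$ is erasable. ∎

## D Proof of Theorem 4

**Part (a).** Suppose $\liminf u\varphi(u)>0$, and let $A=\{nW_n<\varepsilon\}\subseteq\mathcal X^n$. For $|\theta'-\theta|\le b/2$, apply Lemma 3(iii) with the two parameters exchanged and $b/2$ in place of $b$. This gives $\mu_{\theta'}(A)\ge\mu_\theta(A)^2e^{-2Bn|\theta'-\theta|^2}$. Integrating,
$$\frac\varepsilon n\,\mu_\theta(A)\ge\xi(A)\ge\mu_\theta(A)^2\big(\varphi(2Bn)-e^{-Bnb^2/2}\big).$$
The last factor is at least $c/n$ for large $n$, so $\mu_\theta(A)\le\varepsilon/c$. For the finitely many other $n$, the set $A$ is empty once $\varepsilon$ is small. Thus (2) holds.

Conversely, suppose $\liminf u\varphi(u)=0$. For $n\ge R^2$, let $T=T_n(\theta,R/\sqrt n)$. Lemma 3(ii) and the inequality $(z-r)_+^2\ge z^2/2-r^2$, valid for $z,r\ge0$, give $\xi(T)\le C\varphi(c_0n/2)$. By (5),
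$$\mu_\theta(nW_n<\varepsilon)\ge\mu_\theta(T)-\frac{n\,\xi(T)}\varepsilon\ge\frac12-\frac{Cn\,\varphi(c_0n/2)}\varepsilon.$$
Since $\varphi$ is nonincreasing, the last term tends to zero along a sequence of integers $n$. So (2) fails.

**Part (b), sufficiency.** Throughout part (b), $i$ ranges over indices with $v_i>0$. The hypothesis implies $\sum v_i<\infty$. For $L\ge1$, put
$$r_i=2^{-i-2},\qquad n_i=\Big\lceil\frac{(L+1)\ln(2+1/v_i)}{c_0r_i^2}\Big\rceil,\qquad p_i=e^{-c_0n_ir_i^2}\le2^{-L}\min\{v_i,\tfrac12\}.$$
For every $i$ and every integer $\ell\ge1$, check at time $\ell n_i$ whether the prefix lies in $T_{\ell n_i}(\theta,r_i)$. Let $\tau$ be the time of the first failed check. By Lemma 3(i),
$$\mu_\theta(\tau<\infty)\le C_0\sum_{i,\ell}p_i^\ell\le2^{1-L}C_0\sum_iv_i,$$
which is arbitrarily small for large $L$.

If $\theta'$ lies in the shell defining $v_i$, then $|\theta'-\theta|-r_i\ge r_i$. Lemma 3(ii) gives $\mu_{\theta'}(\tau>\ell n_i)\le C_02^{-\ell}$, so $\mathbb E_{\theta'}\tau\le(1+C_0)n_i$. The shells carry all the prior mass, and therefore
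$$\mathbb E_\xi\tau\le(1+C_0)\sum_i4^{-i}v_in_i<\infty.$$
By Theorem 2, $\mu_\theta$ is erasable.

**Part (b), necessity.** Suppose $\mu_\theta$ is erasable. Since $W_t\ge w(\{\theta\})$, Theorem 2 excludes an atom at $\theta$. It also provides a stopping time with $\mu_\theta(\tau<\infty)\le e^{-B}/16$ and $\mathbb E_\xi\tau<\infty$.

In the $i$-th shell, choose $\theta_i$ whose expected stopping time is at most the $w$-average over that shell. Write $\mathbb E_{\theta_i}\tau=4^iz_i$. Then
$$\sum_iv_iz_i\le\mathbb E_\xi\tau<\infty.$$
Lemma 3(iii) gives $\mu_{\theta_i}(\tau\le4^i)\le1/4$. In particular $z_i\ge3/4$, and so $\sum v_i<\infty$.

Let $I_i=(4^i,4^{i+1}z_i]$. Markov's inequality now gives $\mu_{\theta_i}(\tau\in I_i)\ge1/2$. A second application of Lemma 3(iii) yields
$$\mu_\theta(\tau\in I_i)\ge\tfrac14e^{-4Bz_i}.$$
The intervals may overlap, but for each finite $t\ge1$,
$$\sum_{i:\,t\in I_i}\frac1{z_i}\le\sum_{i:\,4^i<t}\frac{4^{i+1}}t\le\frac{16}3.$$
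Setting $t=\tau$ and taking expectations under $\mu_\theta$ gives $\sum_ie^{-4Bz_i}/z_i<\infty$. Hence the numbers $q_i=e^{-(4B+1)z_i}$ are summable.

Finally, the inequality $v_i\ln(q_i/v_i)\le q_i$ gives
$$v_i\ln(1/v_i)\le(4B+1)v_iz_i+q_i,$$
and the right side is summable. For all large $i$ we have $v_i\le1/2$, so $\ln(2+1/v_i)\le2\ln(1/v_i)$. This proves the required convergence. ∎

## E Proofs of Theorems 5 and 6

**Proof of Theorem 5(a).** It suffices to treat each $\Theta_b$. With sums over $4^j\le|h|<4^{j+1}$, define
$$G_j(\theta)=\sum_h\mu_\theta(h)e_{\xi,\rho}(h),\qquad\eta_j=\sum_h\xi(h)e_{\xi,\rho}(h).$$
By (1), $\sum_j\eta_j\le\eta$. Fix $\delta>0$, and let
$$E_j=\{\theta\in\Theta_b:G_j(\theta)>\delta4^{j\alpha}\},\qquad r_j=b\,2^{-j-2}.$$
Take a maximal set $P_j\subseteq E_j$ with pairwise distances greater than $2r_j$. By (7), $|P_j|\,\delta4^{j\alpha}\le C2^{jd}\eta_j$. Therefore
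$$\sum_j|P_j|\,2^{-j\beta}<\infty.$$

If $\beta\le0$, then $E_j$ is eventually empty. If $\beta>0$, the balls of radius $2r_j$ around $P_j$ cover $E_j$, so $\mathcal H^\beta(\limsup_jE_j)=0$.

Outside the union of these limsup sets over $\delta=1,\frac12,\frac13,\dots$, we have $G_j(\theta)=o(4^{j\alpha})$. Summing over $j$ in (8) gives $S_n=o(n^\alpha)$.

**Proof of Theorem 5(b).** In parts (b) and (c), let $a_h$ minimize $\hat\theta_{s,a}(h)$ over $a$, where $s$ is the context of $h$. This choice depends on neither $\theta$ nor $b$.

First suppose $E\subseteq\Theta_b$. Since $\mathcal H^\beta(E)=0$, there are balls with centers $y_i\in E$ and radii $0<r_i\le1/8$ that cover each point of $E$ infinitely often, with $\sum_ir_i^\beta$ as small as we wish. Put $n_i=\lceil R^2/r_i^2\rceil$ and
$$H=\bigcup_i\ \bigcup_{n_i\le t<n_i+\lceil n_i^\alpha\rceil}T_t(y_i,2r_i).$$
By (6),
$$\xi[H]\le C\sum_in_i^\alpha r_i^d\le C'\sum_ir_i^\beta,$$
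so corrupting $H$ has arbitrarily small cost.

Let $\theta\in E$ lie in the $i$-th ball. For each $t$ in the $i$-th range, $H$ contains $T_t(\theta,r_i)$. This set has $\mu_\theta$-probability at least $1/2$ by (5), and on it $\mu_\theta(a_h|h)\le1/2+r_i\le5/8$. Thus $S_{2n_i}(\mu_\theta,\rho)\ge n_i^\alpha/32$. This holds for infinitely many $i$, and $n_i\to\infty$, so $\theta\in F_\alpha(\rho)$.

For general $E$, apply the construction to $E\cap\Theta_b$ along a sequence $b\to0$, with costs summing to at most $\eta$. Then corrupt the union of the resulting sets.

**Proof of Theorem 5(c).** For small $b$, choose $E\subseteq\Theta_{2b}$ of Hausdorff dimension $\beta$ with $\mathcal H^\beta(E)=0$. A countable union of Cantor sets whose dimensions increase to $\beta$ will do.

Take balls as in part (b). For a displacement $u$ with $|u|\le b$, define $H_u$ as $H$ was defined, but with centers $y_i+u$. For any $\xi$, Fubini's theorem gives
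$$\int\xi\big(T_t(y_i+u,2r_i)\big)\,du\le Cr_i^d,$$
because a fixed string is counted only when $u$ lies in a ball of radius $2r_i$. Hence $\int\xi[H_u]\,du\le C\sum_ir_i^\beta$.

If this sum is small enough, some $u$ has $\xi[H_u]\le\eta/\kappa$. Corrupting $H_u$ gives $E+u\subseteq F_\alpha(\rho)$, as in part (b). Part (a) supplies the matching upper bound on the dimension. ∎

**Proof of Theorem 6.** For $\theta\in\Theta_b$ and $j\ge1$, put
$$T^j(\theta)=T_{4^j}(\theta,j2^{-j}).$$
By Lemma 3(i) and Borel–Cantelli, $\mu_\theta$-almost surely $x_{1:4^j}\in T^j(\theta)$ for all large $j$.

Let $H^j(N)$ consist of the extensions of strings in $T^j(\theta)$ with length in $[4^j,4^j+N)$. Then $\xi[H^j(N)]=N\,\xi(T^j(\theta))$. The union of the sets $H^j(3\cdot4^j)$ almost surely contains all sufficiently long prefixes. So $\mu_\theta$ is erasable whenever $\sum_j4^j\xi(T^j(\theta))<\infty$.

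A non-erasable parameter in $\Theta_b$ therefore belongs to infinitely many of the sets
$$E_j=\{\theta\in\Theta_b:\xi(T^j(\theta))>4^{-j}j^{-2}\}.$$
Parameters more than $2j2^{-j}$ apart have disjoint sets $T^j$. Hence $E_j$ is covered by at most $j^24^j$ balls of radius $2j2^{-j}$. For every $\beta>2$ we have $\sum_jj^24^j(j2^{-j})^\beta<\infty$, so $\limsup_jE_j$ has dimension at most $2$. A countable union over $b$ proves the first claim.

For the second claim, let $w$ be uniform on a nondegenerate triangle in $\Theta$ with rational vertices. Every point of the triangle has $\varphi(u)\ge c/u$ for $u\ge1$, and so is robust for $\xi_w$ by Theorem 4(a). Since $\xi_w$ is computable, $\xi_U\ge c\,\xi_w$. Condition (2) therefore passes from $\xi_w$ to $\xi_U$. ∎

## F Proof of Theorem 7

Write $K_j=K_j(\theta)$.

**Upper bound.** Take $j$ with $2^{-j}\le b/2$, and let $q$ attain $K_j$. Then $q\in\Theta_{b/2}$ and $\xi_U\ge c\,2^{-K_j}\mu_q$.

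Under $\mu_\theta$, consider
$$Y_t=\ln\frac{\mu_\theta(x_{1:t})}{\mu_q(x_{1:t})}.$$
Its increments have absolute value at most $2^{1-j}/b$. Their conditional means are KL divergences in nats, which are bounded by the corresponding $\chi^2$ divergences, and so lie in $[0,2B4^{-j}]$. By Azuma's inequality, there is $C$ with
$$\mu_\theta\big(Y_t>C\sqrt j\big)\le4^{-j}\qquad\text{for every }t<4^j.$$
Outside these events, $\mu_\theta(h)\le2^{K_j+C'\sqrt j}\,\xi_U(h)$. For $n=4^j$, the sum in (8) is therefore at most $2+\eta2^{K_j+C'\sqrt j}$. This proves (3).

**Lower bound.** Let $\Gamma_j$ be the set of tables whose entries are multiples of $2^{-j}$. For rational tables $q$, define
$$P(q)=\sum_{j\ge1:\ q\in\Gamma_j}j^{-d-2}\sum_{\substack{|x|=4^j\\|\hat\theta(x)-q|\le(j+1)2^{-j}}}M(x).$$
This function is lower semicomputable. A table is determined by $d$ of its entries, so each $x$ of length $4^j$ is counted for at most $(2j+3)^d$ points of $\Gamma_j$. Thus $P$ is summable, and the coding theorem gives $P(q)=O(2^{-K(q)})$.

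Rounding down the cumulative sums in each row of $\theta$ produces $q\in\Gamma_j$ with $|q-\theta|\le2^{-j}$. For this $q$ we have $K(q)\ge K_j$, and the inner sum includes every $x\in T^j(\theta)$. Since $\xi_U=O(M)$,
$$\xi_U(T^j(\theta))\le Cj^{d+2}2^{-K_j}.$$

Let $N_j$ be the minimum appearing in (4), and corrupt $\bigcup_jH^j(N_j)$, with $H^j$ as in the proof of Theorem 6. The cost is at most $\kappa Cc\,\eta\sum_jj^{-2}$, which is at most $\eta$ for small $c$. For $j\ge R$, (5) gives $\mu_\theta(T^j(\theta))\ge1/2$. Hence $S_{4^{j+1}}\ge N_j/32$, which is (4).

**Consequences.** The formula for the exponent follows from (3), (4), the bound $S_n\le2n$, and monotonicity of $S_n$.

If $\operatorname{Dim}\theta<2$, the exponent is less than one, so $\mu_\theta$ is robust. If $\operatorname{Dim}\theta>2$, then $N_j=3\cdot4^j$ infinitely often, and the predictor just constructed does not learn $\mu_\theta$.

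If $\dim\theta>2$, then $N_j=3\cdot4^j$ for all large $j$. All sufficiently long prefixes are then almost surely corrupted, so $\mu_\theta$ is erasable. If $\dim\theta<2$, then (3) gives $\liminf_nS_n/n=0$ for every $\rho\in\mathcal A_\eta(\xi_U)$, which rules out erasure. ∎
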